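# Symmetries and Sample Size: The Limits of Extraction from Backdoor-Free Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabel and Runge identify causal kernels from one non-IID realization by collecting backdoor-free copies of a local graph. We ask how many independent samples $N$ such copies are worth, given the digraph $D$ that records which copies can influence the inputs of which others. For single-level families with disjoint inner nodes, we bound the variance and the tails of weighted residuals in terms of $D$. We prove lower bounds for a binary treatment and outcome with one hidden cause per unit. There the treatment mechanisms are arbitrary, subject to $D$ and to overlap, and may share a hidden cause. For every $D$, the minimax mean squared error in this class is, within universal constants, the reciprocal of the fractional clique cover number of $D$. The best sub-Gaussian sample size is, within a logarithmic factor, the cost of a hat-guessing game on $D$, a parameter from index coding. The two sample sizes can be exponentially far apart. On explicit digraphs, for all tolerances below a fixed constant, no estimator beats Chebyshev's inequality by more than a constant factor, although all observations are binary.

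## 1 Introduction

Statistical learning needs repetition. In the framework of Rabel and Runge [16], every variable is observed at most once, and repetition comes from mechanisms that recur at many places in one large graph. Their extraction theorem [16, Thm. 1] states that a backdoor-free family of copies of a local graph identifies the kernel of that graph. Here "identifies" means that infinitely many observed tuples share the relevant conditional laws. Estimation is deliberately left aside.

Backdoor-freeness constrains each copy separately. The hidden variables of one copy may still affect the inputs of every other copy.

**Example 1.1 (Parity).** Each of $N\ge2$ units has a hidden fair sign $U_j$, independently. The treatment $X_j\in\{\pm1\}$ equals $\prod_{i\ne j}U_i$ with probability $3/4$. The outcome $Y_j\in\{\pm1\}$ equals $U_j$ with probability $3/4$.

No $U_j$ is an ancestor of $X_j$, so the copies of $X\to Y\leftarrow U$ are backdoor-free. Each pair $(X_j,Y_j)$ is uniform, in agreement with the causal effect zero. Nevertheless, $N^{-1}\sum_jX_jY_j$ concentrates around $\frac14\prod_iU_i=\pm\frac14$.

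Such parity rules are familiar from hat puzzles and from leave-one-out estimation [10]. The example defeats one estimator on one graph. This paper determines what the best estimator achieves, for every pattern of influence between the units.

### 1.1 Two Notions of Sample Size

With $n$ independent bounded observations, a mean can be estimated with squared error $O(1/n)$. An error of size $\delta$ then has probability at most $2e^{-cn\delta^2}$. Either property can be used to define an effective sample size for dependent data.

For backdoor-free families the two definitions lead to different graph parameters. The first depends only on which pairs of copies influence each other mutually. The second also depends on longer cycles. It measures how often all copies can simultaneously guess their own hidden variable from those of the others.

### 1.2 Contributions and Content

After the setup in §2, we introduce in §3 the fractional clique cover number $\kappa(D)$ and the guessing cost $H(D)$. The digraph $D$ is known throughout.

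- Thm. 1 is a quantitative extraction theorem for all single-level backdoor-free families with disjoint inner nodes, on standard Borel spaces.
- Thm. 2 shows that the minimax squared error in the binary treatment models of Def. 2.6 is $\Theta(1/\kappa(D))$, for every $D$.
- Thm. 3 shows that the sub-Gaussian sample size of these models lies between constant multiples of $H/\ln(4N/H)$ and $H$.
- Thm. 4 gives digraphs on which their minimax error probability is $\Theta(\min\{1,1/(\kappa\delta^2)\})$ for all $\delta\le1/80$.

Thus, as guarantees in terms of $D$, the bounds of Thm. 1 can be improved only by a constant (variance) or by a logarithm in the exponent (tails). The lower bounds are worst cases over treatment mechanisms. They do not contradict [16], which claims no rate. All proofs are in the appendix.

### 1.3 Related Literature

The closest statistical setting we know is that of Mikusheva, Sølvsten and Jing [14]. There a matrix specifies which regressors may be correlated with which other units' errors. They construct estimators and inference for linear models with independent clusters. Kojevnikov and Song [11] prove impossibility results for large clusters. Karwa and Airoldi [9] study minimax designs when treatments affect other units' outcomes. In our models the influence runs from hidden causes of outcomes to other units' treatments.

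Janson's inequalities [7] use fractional colourings of a dependency graph. They do not give our bounds, because copies may be dependent even where $D$ has no arc. Sums with our centring condition are treated in [3] under a bounded-differences assumption, which we do not make.

The guessing game is due to Riis [17]. For index coding see [2, 1, 13]. Lemma 3.6 extends Chang's inequality [6] to players with side information, and its proof uses the potential function of boosting [5]. The digraphs of Thm. 4 are a directed version of a construction of Peeters [15]. We also use the standard devices of ghost samples, additive secret sharing and two-point lower bounds. We know of no earlier result relating the minimax risk of a causal effect to guessing games or index codes.

## 2 Models and Observations

### 2.1 Backdoor-Free Families

We restate the single-level definitions of [16, §2, §4] in the form we need.

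**Definition 2.1 (Model).** A model is a countable DAG on a set $I$, in which every node has finitely many ancestors (itself included). Each node has a standard Borel value space and a mechanism, that is, a probability kernel from the values of its parents. The variables are realized by structural equations with independent noises, one per node.

**Definition 2.2 (Backdoor-Free Family).** A *local graph* is a finite DAG with parentless *outer* nodes and with *inner* nodes, each of which carries a kernel. Some inner nodes are hidden. All other nodes are observed.

An *embedding* is an injection $\psi$ of these nodes into $I$. For each inner $n$, the node $\psi(n)$ must have the kernel of $n$, and its parents must be the images of the parents of $n$, in the same order.

A family $(\psi_j)$ of embeddings is *backdoor-free* if, for some topological order of the local graph:

1. The map $j\mapsto\psi_j(n)$ is injective for every inner $n$.
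2. Suppose $n$ is inner, $x$ is outer, and a directed path from $\psi_j(n)$ to $\psi_j(x)$ uses no $\psi_j$-image of a local edge. Then $n$ is observed and precedes $x$.

The order stands in for the acyclic ancestral structure of [16]. That paper also asks for equivariance under a group action. Our upper bounds do not need it, and our lower-bound family has it.

**Definition 2.3 (Atoms).** Pass through the local graph in order, maintaining a kernel $\beta$ from the observed nodes seen so far to the hidden nodes seen so far.

- At an outer node, $\beta$ ignores the new argument.
- At a hidden node with kernel $\mu$, replace $\beta$ by $\beta\otimes\mu$.
- At an observed inner node $n$ with kernel $\mu$, disintegrate $\beta\otimes\mu=A^n\otimes\beta'$, up to reordering, and replace $\beta$ by $\beta'$.

On standard Borel spaces the disintegration can be chosen measurably, so that it holds for every value of the arguments [8, Thm. 1.25]. The kernel $A^n$ is the *atom* at $n$.

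The product of the atoms is the kernel extracted by [16, Thm. 1].

**Definition 2.4 (Influence Digraph).** The influence digraph $D$ of $\psi_1,\dots,\psi_N$ has vertex set $[N]$. It has an arc $i\to j$, for $i\ne j$, if an inner node of $\psi_i$ is an ancestor of an outer node of $\psi_j$. We write $\mathrm{In}(j)=\{i:i\to j\}$.

**Remark 2.5 (Overlapping Copies).** We assume that distinct copies have disjoint inner nodes. If the local graph has $b$ inner nodes, condition 1 lets each copy share inner nodes with at most $b(b-1)$ others. So any family splits into at most $b^2$ families of the assumed kind.

### 2.2 Treatment Models

**Definition 2.6 (Treatment Models).** For a loopless digraph $D$ on $[N]$, the class $\mathcal M(D)$ consists of the following models.

- The hidden roots $W,U_1,\dots,U_N$ are independent, and the $U_j$ share one law.
- The treatment $X_j\in\{\pm1\}$ has parents $W$ and $(U_i)_{i\in\mathrm{In}(j)}$. Its mechanism may depend on $j$ and has probabilities in $[1/4,3/4]$.
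- The outcome $Y_j\in\{\pm1\}$ has parents $X_j,U_j$. All outcomes share one mechanism $f$.

The data are $(X_j,Y_j)_{j\le N}$. The target is $\tau=\theta_1-\theta_{-1}$, where $\theta_x=\mathbb E f(1\mid x,U_1)$. Put
$$
R(D)=\inf_{\hat\tau}\sup_{\mathcal M(D)}\mathbb E(\hat\tau-\tau)^2,\qquad
\mathrm{Err}(D,\delta)=\inf_{\hat\tau}\sup_{\mathcal M(D)}\mathbb P(|\hat\tau-\tau|\ge\delta).
$$

The copies of $X\to Y\leftarrow U$, with $X$ outer, form a backdoor-free family with influence digraph $D$. It is equivariant under cyclic shifts of the unit labels, and its only atom is $x\mapsto\theta_x$. Note that $W$ reaches the outcomes only through the treatments.

## 3 Cliques and Guessing Games

### 3.1 Graph Parameters

**Definition 3.1 (Fractional Clique Cover).** A clique of $D$ is a nonempty set in which any two distinct vertices are joined in both directions. Let $\kappa=\kappa(D)$ be the minimum of $\sum_C\lambda_C$ over weights $\lambda_C\ge0$ on cliques with $\sum_{C\ni j}\lambda_C=1$ for all $j$.

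Nonempty subsets of cliques are cliques, so requiring $\ge1$ instead gives the same number.

**Definition 3.2 (Guessing Cost).** Let $\varepsilon$ be uniform on $\{\pm1\}^N$. A *strategy* is a tuple of functions $g_j(\varepsilon)\in\{\pm1\}$, where $g_j$ depends only on the coordinates in $\mathrm{In}(j)$. A *soft strategy* may take values in $[-1,1]$. Define
$$
H=H(D)=-\ln\max_{g\text{ strategy}}\mathbb P\big(g_j(\varepsilon)=\varepsilon_j\text{ for all }j\big),\qquad
\tilde H=\frac{H}{\ln(4N/H)} .
$$
Clearly $\ln2\le H\le N\ln2$.

**Remark 3.3 (Index Codes).** An index code is a message, computed from $\varepsilon$, from which each player $j$ can recover $\varepsilon_j$ using $\varepsilon_{\mathrm{In}(j)}$. Its least length $\ell$ in bits satisfies the standard relation (cf. [1])
$$H/\ln2\le\ell\le H/\ln2+\log_2N+2 .$$
For the first inequality, let everyone decode the most likely message. For the second, cover the cube by $\lceil Ne^H\rceil$ random translates of an optimal winning set, and name a translate containing $\varepsilon$.

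### 3.2 Centred Arrays

The upper and the lower bounds pass through the same object.

**Definition 3.4 ($D$-Array).** Let $W,V_1,\dots,V_N$ be independent. Bounded variables $Z_j=z_j(W,V_j,V_{\mathrm{In}(j)})$ form a *$D$-array of level $m$* if
$$\mathbb E[Z_j\mid W,(V_i)_{i\ne j}]=m\quad\text{for all }j .$$

**Lemma 3.5 (Variance).** There is a probability vector $w$, depending only on $D$, such that every $D$-array of level $0$ satisfies
$$\mathbb E\Big(\sum_jw_jZ_j\Big)^2\le\frac1\kappa\max_j\mathbb EZ_j^2 .$$

**Lemma 3.6 (Chang's Inequality with Side Information).** There is a probability vector $w'$, depending only on $D$, such that every soft strategy $g$ and every nonempty $E\subseteq\{\pm1\}^N$ satisfy
$$\sum_jw'_j\,\big(\mathbb E[\varepsilon_jg_j\mid E]\big)^2\le\frac{9}{\tilde H}\,\ln\frac1{\mathbb P(E)} .$$

## 4 Extraction from Data

### 4.1 Upper Bounds

Fix an observed inner node $n$. In copy $j$, let $O_j$ be its value and $P_j$ the values of the observed nodes before it. For a measurable $\varphi$ with values in $[0,1]$, define the residual
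$$Z_j=\varphi(P_j,O_j)-\int\varphi(P_j,y)\,A^n(dy\mid P_j).$$

**Theorem 1.** *Consider a backdoor-free family (Def. 2.2) of $N$ copies with disjoint inner nodes and influence digraph $D$. With the weights of Lemmas 3.5 and 3.6, for all $n$, $\varphi$ and $\delta>0$,*
$$
\mathbb E\Big(\sum_jw_jZ_j\Big)^2\le\frac1{4\kappa},\qquad
\mathbb P\Big(\Big|\sum_jw'_jZ_j\Big|\ge\delta\Big)\le3e^{-\delta^2\tilde H/72}.
$$

For finite value spaces, take $\varphi$ to be the indicator of a pair $(p,y)$. The weighted sum is then the error of the weighted empirical estimate of $A^n(y\mid p)$, multiplied by the weighted frequency of $p$. So Thm. 1 gives finite-sample confidence intervals for the atoms at every observed argument.

### 4.2 Lower Bounds

The main step is that every $[0,1]$-valued array can be hidden inside a binary treatment model.

**Lemma 4.1 (Simulation).** Let $F$ be a $D$-array of level $m$ with values in $[0,1]$. There is a model in $\mathcal M(D)$ with $\tau=m/4$ whose data have the following law. Draw $F$, and then draw the units independently with
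$$\mathbb P(X_j=x,Y_j=y\mid F)=\tfrac14\big(1+\tfrac14xyF_j\big).$$

In this model $U_j$ is binary and the treatment effect does not depend on $U_j$. The treatments are distributed as independent fair coins, so by themselves they look like a randomized trial.

**Theorem 2.** *For every digraph $D$, the class $\mathcal M(D)$ satisfies*
$$\frac1{1000\,\kappa(D)}\le R(D)\le\frac{128}{\kappa(D)} .$$

**Theorem 3.** *For every digraph $D$, we have $\mathrm{Err}(D,1/16)\ge\frac12e^{-H(D)}$. Conversely, one estimator satisfies, for all models in $\mathcal M(D)$ and all $\delta>0$,*
$$\mathbb P(|\hat\tau-\tau|\ge\delta)\le8e^{-\delta^2\tilde H/20000}.$$

Consider the supremum of all $n$ for which some estimator obeys the bound $8e^{-n\delta^2}$ for all models and all $\delta$. By Thm. 3 and $H\ge\ln2$, it lies between $\tilde H/20000$ and $1280H$. This is the sub-Gaussian sample size of §1.1.

## 5 Examples and Consequences

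### 5.1 Heavy Tails from Binary Data

Lemma 3.5, applied to $Z_j=\varepsilon_jg_j$, gives $H\ge\ln\kappa$. The following digraphs are essentially extremal for this inequality.

**Definition 5.1 (Inner-Product Digraphs).** The vertices of $D_k$ are the pairs $j=(a_j,b_j)\in\mathbb F_2^k\times\mathbb F_2^k$ with $a_j\cdot b_j=1$. For $i\ne j$ there is an arc $i\to j$ if $a_j\cdot b_i=1$. Thus $N=(2^k-1)2^{k-1}$.

**Theorem 4.** *We have $\kappa=\kappa(D_k)=2^k-1$ and $H(D_k)\le k\ln2$. There are universal constants $c,C>0$ such that, for all $k\ge1$ and $0<\delta\le1/80$,*
$$c\min\Big\{1,\frac1{\kappa\delta^2}\Big\}\le\mathrm{Err}(D_k,\delta)\le C\min\Big\{1,\frac1{\kappa\delta^2}\Big\}.$$

These $N$ copies are worth about $\sqrt N$ samples in mean square, but only $O(\log N)$ samples for exponential confidence. The lower bound covers all estimators, including medians of means and estimators tuned to $\delta$.

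### 5.2 Relation to the IID-Case

If $D$ is acyclic, then $\kappa=N$ and $H=N\ln2$, and we recover the IID rates. If no two copies influence each other mutually, then $\kappa=N$, however many longer cycles there are. But an almost parametric squared error does not imply IID-like confidence.

**Corollary 5.2 (Separation).** For every $\eta>0$ and all large $N$, some digraph on $N$ vertices has $R(D)\le N^{-1+\eta}$ and $\mathrm{Err}(D,1/16)\ge\frac12e^{-N^\eta}$.

In the IID case the sample size is found by counting. Here it is hard even to approximate.

**Corollary 5.3 (Hardness).** For every fixed $0<\eta<1$, it is NP-hard to approximate $R(D)$ within a factor $N^{1-\eta}$.

Finally we return to the infinite families of [16]. Let $D[N]$ be the influence digraph of the first $N$ copies.

**Corollary 5.4 (Infinite Families).**

(a) Every infinite backdoor-free family with disjoint inner nodes has $\kappa(D[N])\to\infty$.

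(b) Let $r:\mathbb N\to\mathbb N$ be unbounded, with $r(1)=1$ and increments in $\{0,1\}$. There is an infinite digraph with finite in-degrees whose treatment models have minimax squared error $\Theta(1/r(N))$ from the first $N$ units.

(c) There is a single infinite treatment model in which the unweighted difference of proportions is inconsistent.

## 6 Conclusion

An infinite backdoor-free family supports a law of large numbers for its residuals, provided its copies are suitably weighted. The number of copies alone implies no rate. In terms of the influence digraph, the best general guarantee is set by fractional clique covers for squared error, and by the guessing cost for exponential confidence.

We have not determined the exact logarithmic factor in Thm. 3, and we have not treated multi-level families. Our lower bounds use unit-specific treatment mechanisms with a hidden common cause. Restricting these mechanisms, or choosing a different local graph, may allow faster rates.

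## Reading Guide

§A concerns arrays and involves no causal model. Its ghost-sample construction (§A.3) is used twice in §B, once for the tail bound and once for the simulation lemma. §C treats the examples.

## A Details on Cliques and Guessing Games

### A.1 Proof of Lemma 3.5

By linear programming duality, there is a probability vector $w$ with $w(C)\le1/\kappa$ for every clique $C$.

Condition on $W$ and take the Efron–Stein decomposition [4] with respect to $V_1,\dots,V_N$, written $Z_j=\sum_{S\subseteq[N]}Z_{j,S}$. Components with different $S$ are orthogonal, also for different $j$. Conditioning on $V_T$ keeps exactly the components with $S\subseteq T$.

Since $Z_j$ depends only on $V_j$ and $V_{\mathrm{In}(j)}$, we have $Z_{j,S}=0$ unless $S\subseteq\mathrm{In}(j)\cup\{j\}$. Since the level is $0$, we have $Z_{j,S}=0$ unless $j\in S$. For fixed $S$, the indices meeting both conditions form a set $C_S$ that is a clique or empty. By Cauchy–Schwarz,
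$$
\mathbb E\Big(\sum_jw_jZ_j\Big)^2=\sum_S\mathbb E\Big(\sum_{j\in C_S}w_jZ_{j,S}\Big)^2
\le\sum_Sw(C_S)\sum_jw_j\mathbb EZ_{j,S}^2\le\frac1\kappa\sum_jw_j\mathbb EZ_j^2 .
$$
Now average over $W$. ∎

### A.2 Proof of Lemma 3.6

Put $\rho=9/\tilde H$, $r=H/(4N)$ and $q=r^2$. Then $r<0.174$ and $\rho=9\ln(1/r)/H$. Suppose that every probability vector violates the inequality for some pair $(g,E)$. We construct a strategy that wins with probability greater than $e^{-H}$.

**Step 1 (choosing pairs).** We choose pairs $(g^s,E_s)$ for $s=1,2,\dots$ and write
$$
a_j^s=\mathbb E[\varepsilon_jg_j^s\mid E_s],\quad c_s=\ln\frac1{\mathbb P(E_s)},\quad
\pi_j^s=\exp\Big(-\frac12\sum_{u\le s}(a_j^u)^2\Big),\quad\Pi_s=\sum_j\pi_j^s .
$$
Thus $\Pi_0=N$. While $\Pi_{s-1}>qN$, choose $(g^s,E_s)$ violating the inequality for the weights $\pi^{s-1}/\Pi_{s-1}$. Then
$$\rho c_s<\sum_j\frac{\pi_j^{s-1}}{\Pi_{s-1}}(a_j^s)^2\le1 .$$
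The set $E_s$ is not the whole cube, since otherwise all $a_j^s$ would vanish. Hence $c_s\ge2^{-N}$.

As $e^{-x/2}\le1-x/3$ on $[0,1]$, we get $\Pi_s\le\Pi_{s-1}e^{-\rho c_s/3}$. So the process stops at some $M$, with $\Pi_M\le qN<\Pi_{M-1}$. Treating the last step separately and using $\ln(1/r)>4/3$,
$$\sum_{s\le M}c_s<\frac{3\ln(1/q)+1}{\rho}=\frac{6\ln(1/r)+1}{\rho}<\frac34H .$$

**Step 2 (voting).** Give all players independent uniform vectors $\xi^1,\dots,\xi^M\in\{\pm1\}^N$. The coordinatewise products $\varepsilon^s=\xi^s\varepsilon$ are independent and uniform. Player $j$ can compute
$$v_j=\sum_sa_j^s\,\xi_j^s\,g_j^s(\varepsilon^s)$$
and tentatively guesses its sign, breaking ties arbitrarily.

The event $B=\{\varepsilon^s\in E_s\text{ for all }s\}$ has probability greater than $e^{-3H/4}$. Given $B$, the summands of
$$\varepsilon_jv_j=\sum_sa_j^s\,\varepsilon_j^sg_j^s(\varepsilon^s)$$
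are independent, have means $(a_j^s)^2$, and are bounded in absolute value by $|a_j^s|$. Hoeffding's inequality gives $\mathbb P(\varepsilon_jv_j\le0\mid B)\le\pi_j^M$. So the number $K$ of wrong tentative guesses satisfies $\mathbb E[K\mid B]\le qN$.

**Step 3 (removing the remaining errors).** Each player independently reverses the guess with probability $q$. By Jensen's inequality, given $B$, all final guesses are right with probability
$$\mathbb E[q^K(1-q)^{N-K}\mid B]\ge q^{qN}(1-q)^N .$$
We have $q\ln(1/q)\le2r/e<0.74r$ and $-\ln(1-q)\le q/(1-q)<0.18r$. So this probability is at least $e^{-rN}=e^{-H/4}$.

Altogether the players win with probability greater than $e^{-H}$. Some fixed value of the auxiliary randomness does at least as well, contradicting Def. 3.2. ∎

### A.3 Ghost Samples

Let $Z$ be a $D$-array of level $m$. Take independent copies $V_j^+,V_j^-$ of each $V_j$, and independent fair signs $\varepsilon_j$. Realize the array with $V_j=V_j^{\varepsilon_j}$, and put $V'_j=V_j^{-\varepsilon_j}$. Then $W$ and all $V_j,V'_j,\varepsilon_j$ are independent. Define
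$$\Delta_j=z_j(W,V_j^+,V_{\mathrm{In}(j)})-z_j(W,V_j^-,V_{\mathrm{In}(j)}),\qquad \tilde W=(W,V^+,V^-).$$

**Lemma A.1 (Ghost Samples).**

(a) $\tilde W$ is independent of $\varepsilon$, and $\Delta_j$ is a function of $\tilde W$ and $\varepsilon_{\mathrm{In}(j)}$.

(b) Given $(W,V)$, the pairs $(\varepsilon_j,\Delta_j)$ are independent. The conditional means of $\varepsilon_j$, $\Delta_j$ and $\varepsilon_j\Delta_j$ are $0$, $0$ and $Z_j-m$.

*Proof.* Part (a) holds by construction. For (b), note that
$$\Delta_j=\varepsilon_j\big(Z_j-z_j(W,V'_j,V_{\mathrm{In}(j)})\big).$$
Given $(W,V)$, the bracket depends only on $V'_j$. Its conditional mean is $Z_j-m$ by Def. 3.4. ∎

## B Details on Extraction

### B.1 Proof of Theorem 1

**Step 1 (the residuals form an array).** Let $V_j$ collect the noises of the inner nodes of $\psi_j$, and let $W$ collect all other noises. These are independent, because the inner nodes are disjoint. By Def. 2.4, $Z_j$ is a function of $(W,V_j,V_{\mathrm{In}(j)})$.

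Fix all noises except $V_j$. For an outer node $x$, expand the structural equations backwards from $\psi_j(x)$, stopping at inner nodes of $\psi_j$. This terminates because ancestral sets are finite.

Each inner node reached starts a path to $\psi_j(x)$ with no further inner node of $\psi_j$. Local edges end in inner nodes, so the path uses none of them. By backdoor-freeness, the node reached is observed and precedes $x$. Hence every outer value is now a function of earlier observed values.

We claim that, at each stage of Def. 2.3, $\beta$ is the conditional law of the hidden nodes so far given the observed nodes so far. This follows by induction. An outer node adds no information, by what we just showed. An inner node is drawn from its kernel with fresh noise, so the updates in Def. 2.3 are correct.

Thus $O_j$ has conditional law $A^n(\cdot\mid P_j)$ given $P_j$, $W$ and $(V_i)_{i\ne j}$. So $Z$ is a $D$-array of level $0$, with $|Z_j|\le1$ and $\mathbb EZ_j^2\le1/4$. Lemma 3.5 gives the variance bound.

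**Step 2 (tails).** Let $\rho=9/\tilde H$. For a soft strategy $g$, put $S=\sum_jw'_j\varepsilon_jg_j$. If $E=\{S\ge t\}$ is nonempty and $t>0$, then Cauchy–Schwarz and Lemma 3.6 give
$$t^2\le\big(\mathbb E[S\mid E]\big)^2\le\rho\ln\frac1{\mathbb P(E)} .$$
The same holds for $-g$. So $\mathbb P(|S|\ge t)\le2e^{-t^2/\rho}$, and
$$\mathbb Ee^{S^2/(2\rho)}\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3 .$$

By Lemma A.1(a), $g_j=\Delta_j/2$ is a soft strategy for each value of $\tilde W$. By Lemma A.1(b), $\sum_jw'_jZ_j=2\,\mathbb E[S\mid W,V]$. Jensen's inequality yields
$$\mathbb E\exp\Big(\frac{(\sum_jw'_jZ_j)^2}{8\rho}\Big)\le3 ,$$
and Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4.1

Apply §A.3 to $F$, so that $|\Delta_j|\le1$. Use $\tilde W$ as the common hidden root and put $U_j=\varepsilon_j$. Define the mechanisms by
$$\mathbb E[X_j\mid\tilde W,U]=\tfrac12\Delta_j,\qquad\mathbb E[Y_j\mid X_j,U_j]=\tfrac m4X_j+\tfrac12U_j .$$
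By Lemma A.1(a), this model lies in $\mathcal M(D)$. Its effect is $\tau=m/4$.

By Lemma A.1(b), the units are independent given $(W,V)$, and $X_j$ and $Y_j$ have conditional mean zero. Moreover,
$$\mathbb E[X_jY_j\mid W,V]=\tfrac m4+\tfrac14\mathbb E[\varepsilon_j\Delta_j\mid W,V]=\tfrac m4+\tfrac14(F_j-m)=\tfrac14F_j .$$
These three moments determine the law of a pair of signs. ∎

The passage from $F$ to the data does not involve $m$. This has the following consequence.

**Lemma B.1 (Two Points).** Suppose two $[0,1]$-valued $D$-arrays have levels $m\ne m'$, and their laws have total variation distance at most $1-\alpha$. Then
$$\mathrm{Err}(D,|m-m'|/8)\ge\alpha/2 .$$

*Proof.* The two data laws from Lemma 4.1 are also at distance at most $1-\alpha$. Every estimate is at least $|m-m'|/8$ away from $m/4$ or from $m'/4$. So the two error probabilities sum to at least $\alpha$. ∎

### B.3 Lower Bounds in Theorems 2 and 3

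**Theorem 2.** Let $\lambda$ be optimal in Def. 3.1. Let $V_j=(V_{j,C})_{C\ni j}$ consist of independent uniform variables on $[0,1)$. With $\Phi$ the standard normal distribution function, put
$$G_C=\Phi^{-1}\Big(\sum_{i\in C}V_{i,C}\bmod1\Big),\qquad
F_j^t=\mathbf 1\Big\{t+\sum_{C\ni j}\sqrt{\lambda_C}\,G_C>0\Big\}.$$
The $G_C$ are independent standard normals. Those with $C\ni j$ remain so given $(V_i)_{i\ne j}$. They depend only on $V_j$ and $V_{\mathrm{In}(j)}$, because $C$ is a clique. Since $\sum_{C\ni j}\lambda_C=1$, the vector $F^t$ is a $D$-array of level $\Phi(t)$.

Set $\Gamma_C=G_C+t\sqrt{\lambda_C}$. Using $\sum_{C\ni j}\lambda_C=1$ again,
$$F_j^t=\mathbf 1\Big\{\sum_{C\ni j}\sqrt{\lambda_C}\,\Gamma_C>0\Big\}.$$
So $F^t$ is a fixed function of a Gaussian vector with identity covariance and mean $t(\sqrt{\lambda_C})_C$. This mean has length $|t|\sqrt\kappa$.

Take $t=\kappa^{-1/2}\le1$. The laws of $F^t$ and $F^{-t}$ are then at distance at most $1-2\Phi(-1)$. By concavity of $\Phi$ on $[0,1]$, the levels differ by at least $2t/3$. Lemma B.1 gives $\mathrm{Err}(D,t/12)\ge\Phi(-1)>0.158$. Therefore
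$$R(D)\ge\frac{0.158}{144\,\kappa}>\frac1{1000\,\kappa}.\qquad∎$$

**Theorem 3.** For an optimal strategy $g$, the variables $F_j=\mathbf 1\{g_j(\varepsilon)=\varepsilon_j\}$ form a $D$-array of level $1/2$. With probability $e^{-H}$ it equals the constant array $(1,\dots,1)$, which has level $1$. Apply Lemma B.1 with $\alpha=e^{-H}$. ∎

### B.4 Upper Bounds in Theorems 2 and 3

For a probability vector $v$ and $x=\pm1$, put
$$\hat p_x=\sum_jv_j\mathbf 1\{X_j=x\},\qquad\hat\theta_x=\frac1{\hat p_x}\sum_jv_j\mathbf 1\{X_j=x,Y_j=1\},$$
with $\hat\theta_x=1/2$ if $\hat p_x=0$. Let $\hat\tau=\hat\theta_1-\hat\theta_{-1}$. The variables $Z_j=\mathbf 1\{X_j=x\}(\mathbf 1\{Y_j=1\}-\theta_x)$ are residuals as in Thm. 1, and
$$|\hat\theta_x-\theta_x|\le8\Big|\sum_jv_jZ_j\Big|\quad\text{whenever }\hat p_x\ge1/8 .$$

Given $(W,U)$, the treatments are independent and $\hat p_x$ has mean at least $1/4$. With $v_*=\max_jv_j\ge\sum_jv_j^2$, the inequalities of Chebyshev and Hoeffding give
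$$\mathbb P(\hat p_x<1/8)\le\min\{16v_*,\;e^{-1/(32v_*)}\}.$$

For Thm. 2 take $v=w$. Singletons are cliques, so $v_*\le1/\kappa$. Hence
$$\mathbb E(\hat\theta_x-\theta_x)^2\le\frac{64}{4\kappa}+\frac{16}\kappa=\frac{32}\kappa ,$$
and so $\mathbb E(\hat\tau-\tau)^2\le128/\kappa$.

For Thm. 3 take $v=w'$. Lemma 3.6 with $g\equiv1$ and $E=\{\varepsilon_j=1\}$ gives $v_*\le9/\tilde H$. Therefore
$$\mathbb P(|\hat\tau-\tau|\ge\delta)\le2\Big(3e^{-(\delta/16)^2\tilde H/72}+e^{-\tilde H/288}\Big).$$
For $\delta\le2$ this is at most $8e^{-\delta^2\tilde H/20000}$. For $\delta>2$ the probability is zero. ∎

## C Details on the Examples

### C.1 Proof of Theorem 4

**Step 1 (cliques).** The vertices with a fixed $a\ne0$ form a clique, so $\kappa\le2^k-1$.

Conversely, let $C$ be a clique, so that $a_i\cdot b_j=1$ for all $i,j\in C$. Let the $a_i$ with $i\in C$ span a space $A$ of dimension $d$. They lie in an affine hyperplane of $A$, which has $2^{d-1}$ elements. The $b_j$ all induce the same functional on $A$, so they lie in a set of $2^{k-d}$ elements. Thus $|C|\le2^{k-1}$, and $\kappa\ge N/2^{k-1}=2^k-1$.

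The upper bound on $\mathrm{Err}$ now follows from Thm. 2 and Chebyshev's inequality.

**Step 2 (guessing).** Write $\varepsilon_i=(-1)^{e_i}$ and $s=\sum_ie_ib_i$. The $b_i$ span $\mathbb F_2^k$, so $s$ is uniform. The strategy $g_j=\prod_{i\to j}\varepsilon_i$ satisfies
$$\varepsilon_jg_j=(-1)^{a_j\cdot s}.$$
All guesses are right when $s=0$. Hence $H\le k\ln2$.

**Step 3 (all scales).** Fix an integer $0\le r\le k$ and put $t=2^{-r/2}/20$. Let $u(j)\in\mathbb F_2^r$ be the first $r$ coordinates of $a_j$. Let $W=(T_u)_{u\in\mathbb F_2^r}$ have independent entries with the symmetric density $h(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Then
$$F_j^\pm=\tfrac12\pm t+\tfrac14T_{u(j)}\,\varepsilon_jg_j$$
are $[0,1]$-valued $D_k$-arrays of levels $\frac12\pm t$.

With probability $2^{r-k}$, the last $k-r$ coordinates of $s$ vanish. On this event $\varepsilon_jg_j$ depends on $j$ only through $u(j)$, and this sign can be absorbed into $T_{u(j)}$. Conditionally on the event,
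$$F_j^\pm=\tfrac12+\tfrac14(B_{u(j)}\pm4t),$$
where the $2^r$ variables $B_u$ are independent with density $h$.

We have $\|(\sqrt h)'\|_2=\pi/2$. So two translates of $h$ at distance $8t$ have Hellinger affinity at least
$$1-\tfrac12(8t\cdot\pi/2)^2=1-8\pi^2t^2 .$$
For $2^r$ independent coordinates, the affinity is at least $1-8\pi^2/400>0.8$. The total variation distance is then at most $\sqrt{1-0.8^2}=0.6$. Lemma B.1 with $\alpha=0.4\cdot2^{r-k}$ gives
$$\mathrm{Err}\big(D_k,\,2^{-r/2}/80\big)\ge2^{r-k}/5 .$$

Given $\delta\le1/80$, take the largest $r\le k$ with $2^{-r/2}/80\ge\delta$. If $r=k$, the bound is $1/5$. Otherwise $2^{r+1}>1/(6400\delta^2)$. Since $2^k\le2\kappa$, the bound is then at least $1/(128000\,\kappa\delta^2)$. ∎

### C.2 Proofs of the Corollaries

Let $\bar\chi(D)$ be the least number of cliques covering $[N]$. By [12],
$$\kappa\le\bar\chi\le(1+\ln N)\,\kappa .$$

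**Corollary 5.2.** Lubetzky and Stav [13] prove that, for every $\gamma>0$ and all large $N$, some graph on $N$ vertices has an index code of length at most $N^\gamma$, while every $\mathbb F_2$-linear index code has length at least $N^{1-\gamma}$.

Sending the parity of each clique in a cover is a linear index code. So this graph has $\kappa\ge N^{1-\gamma}/(1+\ln N)$. By Rmk. 3.3 it has $H\le N^\gamma$. Take $\gamma=\eta/2$ and apply Thms. 2 and 3. ∎

**Corollary 5.3.** Given a graph, join its non-adjacent vertices in both directions to obtain $D$. Then $\bar\chi(D)$ is the chromatic number of the graph. By Thm. 2, $1/R(D)$ approximates it within a factor $O(\log N)$. Approximating the chromatic number within $N^{1-\eta/2}$ is NP-hard [18]. ∎

**Corollary 5.4.** (a) Every $\mathrm{In}(j)$ is finite, because ancestral sets are finite and inner nodes are disjoint. Choose $j_1<j_2<\cdots$ with $j_s\notin\bigcup_{u<s}\mathrm{In}(j_u)$. No clique contains two of these vertices, so $\kappa(D[N])\ge|\{s:j_s\le N\}|$.

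(b) Make each level set of $r$ a clique, with no other arcs. The level sets are finite, and $\kappa(D[N])=r(N)$. The first $N$ units follow a model in $\mathcal M(D[N])$, once the remaining $U_i$ are absorbed into $W$. Conversely, every model in $\mathcal M(D[N])$ extends to the infinite digraph. Apply Thm. 2.

(c) Run Example 1.1 independently on consecutive blocks of sizes $2!,3!,\dots$, so that $\tau=0$. At the end of a block, that block contains a fraction $1-o(1)$ of the units so far. The empirical means of $X$ and $Y$ tend to $0$ in probability, and the absolute value of the empirical mean of $XY$ tends to $1/4$. Along the block ends, the absolute difference of proportions therefore tends to $1/4$ in probability. ∎
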